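# The Cost of Dynamic Typing in Logic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Typed SLD-resolution separates a failed unification (*false*) from a run-time type error (*wrong*). We study the cost of making this distinction throughout an execution with backtracking. We give a randomised checker with amortised cost $O(k\log^2 N)$ per step. Here $k$ bounds the number of variable occurrences in a type, and $N$ bounds the size of types and the length of the execution. Under the Strong Exponential Time Hypothesis, the exponent of $k$ is optimal, and some executions that take linear time in Prolog need essentially quadratic time to check. Under the same hypothesis we classify the signatures that have lists and no phantom type parameters: the overhead is polylogarithmic exactly when every type constructor has at most one parameter. Finally, with no hypothesis, we prove that the optimal overhead of online checking over $n$ steps is $\Theta(\log n/\log\log n)$ when lists are the only parametric type.

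## 1 Introduction

Types for logic programs can be checked before execution, as in the system of Mycroft and O'Keefe [4], or during execution. Barbosa, Florido and Santos Costa [1] proposed a dynamic discipline that needs no declarations for predicates. Their *Typed SLD-resolution* (TSLD) uses a unification with three results: a unifier, *false*, or *wrong*. The last result means that the two terms cannot have the same type. As future work they proposed to give lists their usual polymorphic type and to integrate TSLD into a Prolog system. Lists were added in [2], and a first interpreter appeared in [3].

Such an integration depends on how much the third result slows the engine down. Prolog abandons a unification at the first clash, and typed unification cannot do this.

**Example 1.** Take the program `eq(X,X).` and the query $eq(f(0,s),f(1,t))$. Prolog fails as soon as it compares $0$ with $1$, however large $s$ and $t$ are. For $s=f(Y,Y)$, TSLD returns *false* if $t=f(2,3)$ and *wrong* if $t=f(2,a)$.

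One check takes linear time [8]. However, an execution can reuse large terms in many cheap unifications, and backtracking keeps changing their types. So the cost has to be measured over whole executions. We prove three results.

1. The overhead per step is $O(k\log^2N)$, using randomisation, when each type has at most $k$ variable occurrences. The size of the types enters only through $\log N$ (Theorem 2).
2. Under the Strong Exponential Time Hypothesis, $k$ cannot be replaced by $k^{1-\varepsilon}$, and the worst-case total cost is essentially quadratic. The quadratic bound holds for a fixed program of three clauses and for every method of implementation (Theorems 3 and 4).
3. With no hypothesis, no online checker has constant overhead, either for the typing of [1] or for lists (Theorem 5).

The first two results give a conditional dichotomy for data types (Corollary 1). Lists, trees and optional values can be checked cheaply at any depth of nesting. Adding a type of pairs makes checking quadratic.

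Run-time unification of polymorphic types goes back to Hanus [5]. Nadathur and Qi [6] reduce its cost by static analysis, and Stulova, Morales and Hermenegildo [7] reduce the cost of regular type checks by caching. Sequences of untyped unifications with backtracking were studied by Mannila and Ukkonen [9], and the underlying set union problem by Westbrook and Tarjan [10]. Unification through compressed prefix notation is due to Gascón, Godoy and Schmidt-Schauß [11]. Their bound is polynomial in the size of a grammar, whereas we need one that is nearly linear in the number of variable occurrences. We know of no earlier bounds like those above for dynamic typing. The proofs use several classical techniques, which we credit where they appear.

Section 2 defines the cost model. Section 3 gives an algorithm for a single unification, and Section 4 extends it to executions with backtracking. Section 5 contains the lower bounds and the dichotomy, and Section 6 concludes. All proofs are in the appendix.

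## 2 Preliminary Concepts

### 2.1 Types and Signatures

*Types* are finite terms over type variables and a finite set of type constructors, including the base types $int$ and $atom$. A *signature* gives each function symbol a scheme $\tau_1\times\dots\times\tau_r\to\tau$, where every variable of a $\tau_i$ occurs in $\tau$. We assume finitely many distinct schemes, and constants $0,1:int$ and $a:atom$.

A functor is *Herbrand* if its scheme is
$$f:\alpha_1\times\dots\times\alpha_r\to f(\alpha_1,\dots,\alpha_r).$$
In a *Herbrand signature*, constants have base types and all other symbols are Herbrand. This is the typing of [1]. A signature *has lists* if it contains $[\,]:list(\alpha)$ and $[\cdot|\cdot]:\alpha\times list(\alpha)\to list(\alpha)$.

The signature and the program are fixed, and constants in asymptotic bounds may depend on them.

### 2.2 Runs and Monitors

We describe an execution by what it does to terms. A term is named by the stack position at which it was created, so subterms can be shared. Each term $u$ has its own type variable $\alpha_u$.

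**Definition 1 (Run).** A *run* is a sequence of the following operations on an initially empty stack. Each operation comes with a set of type equations.

- $new$ creates a variable. It has no equations.
- $app(f,u_1,\dots,u_r)$ creates $u=f(u_1,\dots,u_r)$. Its equations are $\alpha_{u_i}=\tau_i$ and $\alpha_u=\tau$, for a fresh copy of the scheme of $f$.
- $bind(\bar u,\bar v)$ is a successful untyped unification of two tuples of bounded length. Its equations are $\alpha_{u_i}=\alpha_{v_i}$.
- $test(\bar u,\bar v)$ is a failed untyped unification. It has the same equations.
- $undo$ removes the top entry of the stack.

An operation is *wrong* if its equations, together with those on the stack, have no solution. A $new$, $app$ or $bind$ that is not wrong is pushed on the stack. The *current type* of $u$ is the value of $\alpha_u$ in a most general unifier (mgu) of the equations on the stack.

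Typed unification returns *wrong* for a wrong operation. Otherwise it succeeds for $bind$ and returns *false* for $test$. As in [1], a node of a TSLD-tree has one child for each clause of the selected predicate. The result *wrong* ends the branch, while after *false* the remaining atoms are still examined. A depth-first visit of $t$ nodes, for a query $Q$, is a run of length $O(|Q|+t)$.

**Definition 2 (Monitor).** A *monitor* reads a run one operation at a time and reports whether each operation is wrong before it reads the next.

**Example 2.** Create $X$, $Y$, $1$ and $[X|Y]$, in this order. Their current types are $\alpha$, $list(\alpha)$, $int$ and $list(\alpha)$. Now $bind(Y,1)$ is wrong. After one $undo$ it is accepted.

For a term $t$, let $ty(t)$ be the result of replacing each constant by its type and each variable $X$ by $\alpha_X$.

**Lemma 1 (Herbrand signatures).** *In a Herbrand signature, the current types are, up to renaming, the images under $ty$ of the current values of the terms. The typed unification algorithm of [1] agrees with Definition 1 whenever it does not use its occurs-check rule.*

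Two conventions should be noted. On $X=f(X)$, the algorithm of [1] returns *false*, although the two sides cannot have the same type. We return *wrong*, as in [2]. Also, [2] starts each unification with fresh types for the variables, whereas we keep type information until backtracking, as in [5]. The second difference disappears for Herbrand signatures.

### 2.3 Cost

**Definition 3 (Width).** The *width* of a run is the least $k\geq1$ such that, at every moment, every current type has at most $k$ occurrences of variables.

Sizes and occurrences are counted with types written as trees. For example, `append` on two ground lists has bounded width in a Herbrand signature: the output grows, but it has only one open position.

We write $n$ for the length of a run, and $N\geq n$ for a known bound on the sizes of its current types. Algorithms run on a RAM with words of $\Theta(\log N)$ bits. A randomised monitor *runs in time $T$* if, on each run, with probability at least $2/3$ all its answers are correct and its total time is at most $T$.

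The *untyped engine* is the usual one. It unifies from left to right, stops at the first clash, and omits the occurs check. None of the runs in our lower bounds needs that check.

## 3 Typed Unification on Strings

We store a type as its string in prefix notation. The next lemma combines balanced grammars [12], fingerprints [13] and the range-minimum method of navigating trees [14]. We assume that a sufficiently large prime $p=N^{O(1)}$ is available.

**Lemma 2 (String operations).** *Strings of length $O(N)$ can be stored so that each of the following takes time $O(\log N)$ and leaves its arguments intact:*

- *concatenating two strings or extracting a substring;*
- *finding the $j$-th variable occurrence;*
- *finding, in a type, the subterm that starts at a given position, or the smallest subterm that contains two given positions;*
- *testing equality, with error probability $O(N/p)$.*

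Robinson's algorithm is too slow on these strings, since its substitutions can make them exponentially long. We instead merge nodes as in Huet's algorithm [15], and substitute only types with at most one variable occurrence. We call such types *thin*.

The algorithm gives each variable at most one definition. A definition is either *thin*, $x:=e$ with $e$ thin, or a *fork*, $x:=F(x_1,\dots,x_r)$ with $r\geq2$. A variable with no definition is *free*. A *root* is a variable that is free or defined by a fork. The *expansion* of a variable is obtained by substituting thin definitions for as long as possible. It is a thin type whose variable, if it has one, is a root.

To *name* a type $t$, take a fresh variable $x$. If $t$ is thin, define $x:=t$. Otherwise write $t=A\,F(t_1,\dots,t_r)\,B$, where the displayed subterm is the smallest one containing all variable occurrences. Define $x:=A\,y\,B$ and $y:=F(x_1,\dots,x_r)$, where $y$ is fresh and each $x_i$ names $t_i$.

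**Definition 4 (String unification algorithm).** Name the two input types, and put the equation between their names on a work list. While the list is not empty, remove an equation and do the following.

1. Expand both sides. Replace each thin definition visited by the expansion of its variable.
2. If both expansions are ground, fail if they differ, and otherwise go to the next equation. In the remaining case, let $A\,z\,B$ be the expansion whose variable $z$ comes first. Fail unless the other expansion has the form $A\,e\,B'$ with $e$ a subterm.
   - If $B'$ has no variable, fail unless $B=B'$.
   - If $B'=C\,z'\,D$ for a variable $z'$, fail unless $B=C\,g\,D$ for a subterm $g$. Add an equation between $z'$ and a name of $g$.
3. It remains to solve $z=e$. If $e$ is $z$, go to the next equation. If $e$ properly contains $z$, fail. If $e$ is a free variable, exchange $z$ and $e$.
4. If $z$ is defined by $F(z_1,\dots,z_r)$, look at the outermost constructor of $e$, or of its fork if $e$ is a variable. Fail unless it is $F$, and add equations between the $z_i$ and names of the corresponding arguments. In all cases, the definition of $z$ becomes $z:=e$.

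When the list is empty, succeed if and only if the definitions are acyclic.

**Example 3.** Take $f(list^{\,i}(\alpha),\alpha)$ and $f(list^{\,i+j}(\beta),list^{\,j}(int))$. The algorithm finds $\alpha=list^{\,j}(\beta)$ and $\beta=int$. The number of string operations does not depend on $i$ or $j$.

**Theorem 1 (One unification).** *Let $s$ and $t$ be stored types of size $O(N)$ with at most $m\geq1$ variable occurrences. If no equality test errs, the algorithm decides whether they unify in time $O(m\log^2N)$. If they have an mgu $\theta$ with $\theta(s)$ of size $O(N)$, the strings of an idempotent mgu are obtained within the same bound.*

The first statement holds even when the unifier is exponentially large. We need this because the width of a run says nothing about the unifier of a $test$.

## 4 Backtracking

One binding can change the types of many terms, so we cannot update types eagerly. Following bindings on demand is also too slow, because their chains can be long and backtracking destroys shortcuts. We use the logarithmic method of Bentley and Saxe [16], with a delay that protects it against backtracking.

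Entry $i$ of the stack stores the type substitution $\theta_i$ computed for it. If the entry creates a term, it also stores the type of that term at that moment.

**Definition 5 (Block).** A *block of level $j$* is an interval $I=(b-2^j,b]$ of stack positions, where $2^j$ divides $b$. Its *table* is the composition, in stack order, of the $\theta_i$ with $i\in I$.

Tables of level $0$ are the $\theta_i$ themselves. For $j\geq1$, a missing table is built when the height of the stack reaches $b+2^j$. It is discarded only when the height falls below $b$.

To process an operation, the monitor brings the stored types of its arguments up to date by applying tables. It then calls the algorithm of Section 3 once, packing tuples under an extra constructor.

**Theorem 2 (Cost of dynamic typing).** *For every signature there is a randomised monitor with the following property. On a run of length $n\leq N$ and width $k$ whose current types have size at most $N$, with probability at least $1-1/N$ it answers correctly throughout and takes total time $O(nk\log^2N)$.*

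For any width and size there is also a deterministic monitor with time $O(n^2)$. It solves all the equations on the stack at each step by linear unification [8].

## 5 Lower Bounds

### 5.1 Signatures with Pairs

We use the randomised *Strong Exponential Time Hypothesis* (SETH) [17]. It says that for every $\delta>0$ there is a $q$ such that $q$-SAT on $m$ variables has no bounded-error algorithm with time $O(2^{(1-\delta)m})$.

**Definition 6 (Pair).** A *pair* is a term without repeated variables that contains a variable $X$ to the left of a variable $Y$, with the following property. Its most general typing gives $X$ and $Y$ distinct type variables $\alpha$ and $\beta$, and gives the term a type whose variables are exactly $\alpha$ and $\beta$.

We write $\langle s,t\rangle$ for the pair with $s,t$ in place of $X,Y$ and its other variables renamed apart. A binary Herbrand functor gives the pair $f(s,t)$. Building a pair does not constrain the types of its components, and two pairs have equal types exactly when their components do. We write $(t_1;\dots;t_r)$ for $\langle t_1,\langle\dots\langle t_r,0\rangle\dots\rangle\rangle$.

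The following construction is a version of the reduction of Dwork, Kanellakis and Mitchell [18]. Let $D$ be a circuit of binary AND and OR gates whose output gate $o$ has no outgoing wire. We give each node $v$ two terms $L_v,R_v$, and each wire $e$ two terms $l_e,r_e$, working backwards from $o$.

- $L_o=0$ and $R_o=a$.
- A wire into an OR gate $g$ has $(l_e,r_e)=(L_g,R_g)$.
- The two wires into an AND gate $g$ have $(L_g,Z_g)$ and $(Z_g,R_g)$, where $Z_g$ is a fresh variable.
- A node $v\neq o$ with outgoing wires $e_1,\dots,e_r$ has $L_v=(l_{e_1};\dots;l_{e_r})$ and $R_v=(r_{e_1};\dots;r_{e_r})$.

**Lemma 3 (Circuits as type errors).** *Let $A$ be a set of inputs of $D$. The types of $L_v$ and $R_v$ can be made equal simultaneously for all $v\in A$ if and only if $D$ is false when exactly the inputs in $A$ are true.*

Once these terms are built, a single failed unification evaluates the whole circuit. We exploit this by splitting the variables of a satisfiability problem in two, as in lower bounds for dynamic problems [19]. The program $P$ is:

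```
eq(X,X).
any(<1,<<X,X>,R>>).
any(<1,<Y,R>>) :- any(R).
```

**Theorem 3 (Quadratic cost).** *Suppose that the signature has a pair. There is a family of queries for $P$ such that, on a query of size $n$, the TSLD-tree has $O(n)$ nodes and the untyped engine takes time $O(n)$. Consider the problem of deciding whether that tree has a leaf* wrong.

1. *An algorithm with time $O(n^{2-\varepsilon})$, where $0<\varepsilon<1$, would decide satisfiability of circuits with $m$ inputs and size $s$ in time $2^{(1-\varepsilon/2)m}s^{O(1)}$. In particular, it would refute SETH.*
2. *A deterministic algorithm with time $n^2/(\log n)^{\omega(1)}$ would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.*

*When the pair is a Herbrand functor, this also holds for the unification algorithm of [1], with any order of rule applications.*

The algorithm in this theorem sees the entire query in advance, so static analysis cannot avoid the bound. Moreover, every *false* in these trees is a leaf. The cost therefore does not come from continuing a derivation after a failure.

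**Theorem 4 (Optimality in the width).** *Assume SETH, and let the signature have a binary Herbrand functor. Fix $0<\gamma\leq1$ and $\varepsilon>0$. No monitor runs in time $O(n^{1+\gamma-\varepsilon})$ on all runs of length $n$, width at most $n^\gamma$ and type size $O(n^2)$.*

A signature has *no phantom parameters* if, for every type constructor $F$ of arity $r$ and every $i\leq r$, some term without repeated variables has most general type $F(\alpha_1,\dots,\alpha_r)$ and contains a variable of type $\alpha_i$. Informally, every parameter is the type of something that can be stored.

**Corollary 1 (Dichotomy).** *Consider a signature with lists and no phantom parameters.*

1. *If every type constructor has at most one parameter, some randomised monitor runs in time $O(n\log^2n)$ on all runs.*
2. *Otherwise, some monitor runs in time $O(n^2)$ and, under SETH, none runs in time $O(n^{2-\varepsilon})$ for any $\varepsilon>0$.*

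The condition is on type constructors, and functors may have any arity. Binary trees of type $tree(\alpha)$, for instance, fall under the first case.

### 5.2 An Unconditional Bound

Even at width one the overhead is not constant. The lower bound below uses the chronogram method of Fredman and Saks [21]. The upper bound adapts Blum's set union structure [22].

**Theorem 5 (No constant overhead).**

1. *Suppose that the signature has lists or a binary Herbrand functor. Every monitor, deterministic or randomised, needs time $\Omega(n\log n/\log\log n)$. This holds even for runs of width $1$ and type size $O(\log n)$ on which the untyped engine takes time $O(n)$.*
2. *If $list$ is the only type constructor with parameters, some deterministic monitor runs in time $O(n\log n/\log\log n)$.*

## 6 Conclusions and Future Work

For types of polynomial size, the overhead of separating *false* from *wrong* is at most the width times a polylogarithmic factor, and under SETH the exponent of the width is optimal. Dynamic typing is therefore cheap, asymptotically, when terms have few open positions or when type constructors have a single parameter. Under SETH it is essentially quadratic in general.

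**Sharper bounds:** for several unary type constructors, the overhead lies between $\log n/\log\log n$ and $\log^2n$. We also do not know whether bounded width gives polylogarithmic overhead when sharing makes the types exponentially large.

**Search after failure:** our bounds are per step executed. TSLD can execute more steps than SLD, because it examines the atoms that follow a failure. This is a separate cost, discussed in [2]. Theorem 2 applies whichever policy is chosen for it.

## A Proofs for Theorems

### Lemma 1 (Herbrand signatures)

*Proof.* The algorithm of [1] is the Martelli–Montanari algorithm with three changes:

- A clash between constants of the same type deletes the equation and records *false*.
- Any other clash returns *wrong*.
- The occurs check deletes the equation and records *false*.

Apply $ty$ to the successive sets of equations. Except for the occurs check, every step that continues the algorithm preserves the solutions of the image. A step that returns *wrong* exhibits a clash in the image, and the image of a solved form is a solved form. So, if the occurs check is not used, the result is *wrong* exactly when the image has no solution.

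The same argument shows that $ty$ maps an mgu of two terms to an mgu of their images. The statement about current types follows by induction on the stack. ∎

### Lemma 2 (String operations)

*Proof.* Store a string as an immutable AVL tree whose leaves are its letters. Concatenation and splitting create $O(\log N)$ nodes and share the others.

Give each letter the weight $\mathrm{arity}-1$. Each node stores the length of its string, its number of variable occurrences, its total weight and its least prefix weight. It also stores $\xi^{\ell}$ and $\sum_i c_i\xi^i$ modulo $p$, where $c_1\dots c_\ell$ is its string and $\xi$ is chosen at random once. These values are computed from those of the children in constant time. Different strings of equal length have equal sums with probability $O(N/p)$.

Let $h(i)$ be the total weight of the letters before position $i$. The subterm starting at $i$ ends just before the first $j>i$ with $h(j)<h(i)$. Hence the smallest subterm containing positions $i\leq j$ starts at the last $l\leq i$ with $h(l)\leq\min_{i\leq x\leq j}h(x)$. Each of these searches follows a constant number of paths in the AVL tree, as does the search for a variable occurrence. ∎

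### Theorem 1 (One unification)

*Proof.* **Naming.** Each fork created for $s$ or $t$ has at least two arguments that contain variables. Since arities are bounded, naming creates $O(m)$ variables. It takes $O(m)$ string operations, because the subterm needed for a fork is the smallest one containing the first and last variable occurrences.

**Correctness.** Every step preserves the solutions of the definitions and pending equations, up to the values of fresh names. For step 2 this follows from the fact that, in prefix notation, no type is a proper prefix of another. The other steps substitute equals for equals or decompose a constructor. Each failure exhibits a clash or a variable equated with a type that properly contains it.

Thin definitions never form a cycle, because a root is only redefined in terms of a different root or a ground type. So a cycle at the end passes through a fork, and then there is no finite solution. If there is no cycle, unfolding the definitions gives an idempotent mgu. Its free variables come from $s$ and $t$, since names always have definitions.

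**Number of operations.** Each execution of step 4 removes a root. No roots are created after the initial naming, because all types named later are thin. An iteration that adds equations adds $O(1)$ of them and then fails or completes step 4. Hence there are $O(m)$ iterations and $O(m)$ variables.

View the thin definitions as the parent pointers of a forest, with ground definitions pointing to one extra root. Then step 4 links two roots, and step 1 is a search with path compression. On $O(m)$ nodes, $O(m)$ links and such searches traverse $O(m\log(m+1))$ pointers, whatever the direction of the links [23]. Each pointer costs $O(1)$ string operations.

**Lengths.** We must check that Lemma 2 applies to all these strings. Measure a thin type by its number of constructors. Give each variable a fixed weight: the measure of its initial thin definition, or $0$ if it had none. The total weight $W$ is $O(N)$.

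Let $W_z$ be the weight of the variables whose expansion contains the root $z$, and let $W_0$ be the weight of those whose expansion is ground. We maintain two invariants:

- Every expansion containing $z$ has measure at most $W_z$.
- Every ground expansion has measure at most $W+W_0$.

Both hold initially. Fresh names preserve them, since they name substrings of expansions. In an assignment $z:=e$, the type $e$ is also a substring of an expansion. If $e$ contains the root $z'$, the affected expansions now have measure at most $W_z+W_{z'}$, which is the new value of $W_{z'}$. If $e$ is ground, they have measure at most $W+W_0+W_z$, and $W_0$ grows by $W_z$.

Thus every expansion has measure at most $2W$, and the total time is $O(m\log^2N)$.

**The unifier.** Unfolding the definitions in topological order takes $O(m)$ string operations. The value of every variable is a subterm of $\theta(s)$, so it has length $O(N)$ under the stated assumption. ∎

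### Theorem 2 (Cost of dynamic typing)

*Proof.* Suppose first that equality tests are exact. Composing successive mgus gives an mgu of all the equations on the stack, so the answers are correct. The domains of the $\theta_i$ on the stack are disjoint, since a bound variable disappears from all current types.

We keep each table in a balanced search tree. Applying a table to a type with $m$ variable occurrences takes time $O((m+1)\log N)$, provided that the result has size $O(N)$.

**The bindings of one entry.** Suppose that entry $i$ unified the tuples $s_i$ and $t_i$. They have $O(k)$ variable occurrences, so $\theta_i$ binds $O(k)$ variables. For a stack position $l\geq i$, put $\eta=\theta_l\circ\dots\circ\theta_i$.

Then $\eta(s_i)=\eta(t_i)$ is a tuple of boundedly many types that were current when entry $l$ was pushed. It therefore has size $O(N)$ and $O(k)$ variable occurrences. The values $\eta(\alpha)$ of distinct variables of $s_i$ occur at disjoint positions of this tuple, and the same holds for $t_i$. Hence:

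$(*)$ The values under $\eta$ of all the variables bound by $\theta_i$ contain $O(k)$ variable occurrences *in total*.

**Building tables.** When a table of level $j\geq1$ is due, the tables of its two halves exist. Apply the second table to the values in the first, and add the entries of the second. By $(*)$ this takes time $O(2^jk\log N)$.

Charge this time equally to the $2^j$ entries just above the block. An entry can be charged at level $j$ only for the block preceding its own. That table is not discarded while the entry remains on the stack. So each push is charged at most once per level, and $O(k\log^2N)$ in total.

**Current types.** To update a type stored at position $b$, we must cover $(b,h]$ by blocks that have tables, where $h$ is the height of the stack. Let $J$ be the largest $j\geq0$ with $b+2^{j+1}\leq h$, or $0$ if there is none. Let $2^v$ be the largest power of two dividing $b$. The block starting after $b$ with level $\min(v,J)$ has a table. Apply it, move $b$ to its end, and repeat.

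While $v<J$, each step increases $v$. Once $v\geq J$, this remains true, and within three steps either $J$ decreases or we reach $h$. So $O(\log n)$ tables are applied. Each intermediate result is an earlier current type of the same term, and has at most $k$ variable occurrences. The update takes time $O(k\log^2N)$.

**Total.** An operation needs boundedly many updates and one call to Theorem 1 with $m=O(k)$. The unifier is needed only if the operation is pushed, and then the unified tuple has size $O(N)$. The total time is $O(nk\log^2N)$.

The exact execution makes $O(nk)=O(N^2)$ equality tests, all determined by the run. The randomised execution coincides with it unless one of these tests errs. This has probability $O(N^3/p)$, which is at most $1/N$ for a suitable $p$. ∎

### Lemma 3 (Circuits as type errors)

*Proof.* Suppose that the types of $L_v$ and $R_v$ are equal for all $v\in A$. We show, from the inputs towards the output, that they are equal at every true node. Equality at a node gives equality of the types of $l_e$ and $r_e$ on each outgoing wire. One such wire gives equality at an OR gate. Two such wires give equality at an AND gate, through $Z_g$. Since $int\neq atom$, the output is false.

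Conversely, suppose that the output is false. Give $Z_g$ the type of $L_g$ if the first argument of $g$ is true, and the type of $R_g$ otherwise. This is well defined, because $L_g$ and $R_g$ contain $Z_{g'}$ only for gates $g'$ after $g$.

We show backwards from the output that $L_v$ and $R_v$ have equal types at every true node $v$. Since $v\neq o$, it suffices to check each wire from $v$ to a gate $g$.

- If $g$ is true, then $L_g$ and $R_g$ have equal types by induction, and $Z_g$, if present, has that type too.
- If $g$ is false, it is an AND gate whose other argument is false. The choice for $Z_g$ then gives the required equality. ∎

### Theorem 3 (Quadratic cost)

*Proof.* Let $C(x,y)$ be a circuit of size $s\geq m$, where $x$ has $m_1$ bits, $y$ has $m_2$ bits, and $m=m_1+m_2$. By De Morgan's laws,
$$D(x)=\bigvee_y C(x,y)$$
has a circuit of $O(2^{m_2}s)$ AND and OR gates. Its inputs are the literals of $x$ and two nodes for the Boolean constants.

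For each assignment $x$, let $v_1,\dots,v_{m_1+1}$ be the true inputs, and put
$$U_x=\langle0,(L_{v_1};\dots;L_{v_{m_1+1}})\rangle,\qquad V_x=\langle1,(R_{v_1};\dots;R_{v_{m_1+1}})\rangle.$$

The query has a variable for each $L_v$ and each $R_v$. It first defines these variables with $eq$ atoms, working backwards from the output. Its last atom is $any(K_1)$, where $x_1,x_2,\dots$ enumerate the assignments and
$$K_i=\langle1,\langle\langle U_{x_i},V_{x_i}\rangle,K_{i+1}\rangle\rangle,\qquad K_{2^{m_1}+1}=\langle0,E\rangle,$$
with $E$ a fresh variable. For $m_1=\lceil m/2\rceil$, the query has size $n=O(2^{m/2}s)$ and can be written in time $O(2^{m/2}s)$.

We now follow the execution.

- Each $eq$ atom binds a variable at its first occurrence, and succeeds.
- For $i\leq2^{m_1}$, the second clause of $any$ reduces $any(K_i)$ to $any(K_{i+1})$.
- The first clause of $any$ equates $U_{x_i}$ with $V_{x_i}$. The untyped engine fails in constant time, on $0\neq1$. By Lemma 3, the typed result is *wrong* if $D(x_i)$ is true, and *false* otherwise.
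- On the end marker, both clauses give *false*.

So the tree has $O(n)$ nodes and the untyped engine takes time $O(n)$. The tree has a leaf *wrong* exactly when $C$ is satisfiable. This proves (1).

For (2), we obtain a deterministic satisfiability algorithm with time $2^m s^{O(1)}/m^{\omega(1)}$. Williams [20] proved that such an algorithm for circuits of polynomial size implies $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$.

For the last statement, by Lemma 1 it suffices to show that the occurs-check rule is never used. Replace every constant by $0$. Then the bindings $Z_g\mapsto L_g$ make $L_v$ and $R_v$ equal at every node, so each unification in the tree becomes solvable. Every rule that continues the algorithm preserves solvability after this replacement. An equation $X=t$ with $X$ properly contained in $t$ therefore cannot appear. ∎

### Theorem 4 (Optimality in the width)

*Proof.* We may assume that $\varepsilon<\gamma$. In the preceding construction, let $C$ be a formula in conjunctive normal form and take $m_1=\lceil m/(1+\gamma)\rceil$. Then $m_2\leq\gamma m_1$, and every gate of $D$ has at most one outgoing wire.

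Consider the run that builds all the terms $L_v,R_v$ and then, for each $x$, builds $U_x,V_x$ and performs $test(U_x,V_x)$. Each term of a gate has at most one variable occurrence and size $O(|D|)$. Since $D$ has $O(|D|)$ wires, the run has width $O(|D|)$ and type size $O(|D|^2+m)$.

Pad the run with $new$ operations to length $n=2^{m_1}s^c$. For a sufficiently large constant $c$, its width is at most $n^\gamma$ and its types have size $O(n^2)$. Some operation is wrong exactly when $C$ is satisfiable. The assumed monitor would decide this in time $2^{(1-\varepsilon/(1+\gamma))m}s^{O(1)}$, contradicting SETH. ∎

### Corollary 1 (Dichotomy)

*Proof.* In case (1) every type is a chain, so the width is $1$. The equations on the stack have size $O(n)$, and their mgu is represented by an acyclic quotient of their term graph. So the chains have length $O(n)$, and Theorem 2 applies with $N=O(n)$.

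In case (2), let $F$ have arity $r\geq2$. Take terms $u_1,\dots,u_r$, with disjoint variables, witnessing that its parameters are not phantom. Call the designated variables of $u_1$ and $u_2$ respectively $X$ and $Y$, and replace those of the other terms by $0$. Then $[u_1,\dots,u_r]$ is a pair, with type $list(F(\alpha,\beta,int,\dots,int))$. Running the engine together with a monitor solves the problem of Theorem 3, which gives the lower bound. The upper bound was noted after Theorem 2. ∎

### Theorem 5 (No constant overhead)

*Proof of (1).* We count accesses to memory cells of $w=\Theta(\log n)$ bits.

With lists, put $c(u)=[u]$, and *compare* $u$ with $u'$ by $test([[\,],[u]],\,[[u']])$. With a Herbrand functor $f$, put $c(u)=f(0,u)$, and compare by $test(f(0,u),f(1,u'))$. In both cases the untyped engine fails in constant time, and the test is wrong exactly when the types of $u$ and $u'$ do not unify.

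**The run.** Take a complete $B$-ary tree of height $d$, where $B=w^4$. For each node $v$ other than the root, create two variables $X_v^0,X_v^1$. At the root use the constants $0$ and $a$ in their place. Also build $c^d(0)$. Define random *phases* as follows.

- A phase of level $0$ consists of $d$ *questions*. A question chooses a uniformly random leaf $v$, compares $X_v^0$ with $c^d(0)$, and removes its temporary terms.
- A phase of level $i\geq1$ draws a fresh random bit $b_v$ for each node $v$ of depth $i$. For $e=0,1$, it binds $X_v^e$ to $c(X_{v'}^{e\oplus b_v})$, where $v'$ is the parent of $v$. It then performs $B$ phases of level $i-1$ and undoes its own operations.

A question is wrong exactly when the bits on the path of its leaf have odd parity. A phase of level $i$ contains $dB^i$ questions, and a phase of level $d$ has length $\Theta(dB^d)$.

Choose $d$ as large as possible so that one phase of level $d$ fits in a run of length $n$, and repeat such phases as often as they fit. Then $d=\Theta(\log n/\log\log n)$, and there are $q=\Theta(n)$ questions. The run has width $1$ and type size $O(d)$, and each operation takes constant time in the untyped engine.

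**Ages of cells.** Suppose that a monitor runs in time $T$. We may assume that $n\leq T\leq nd$. By adding a clock, we may also assume that it always makes $O(T)$ accesses.

Fix the position of a question and a level $i\in\{1,\dots,d\}$. Let $\Phi_i$ and $\Phi_{i-1}$ be the enclosing phases of levels $i$ and $i-1$. A cell has *age $i$* if its last write before the question occurred during $\Phi_i$ but before $\Phi_{i-1}$ began. For a given question, a cell has at most one age. We use the following random variables:

- $b$ is the vector of $B^i$ bits drawn at the start of $\Phi_i$.
- $R$ consists of the coins of the monitor and all other random choices made before the question.
- $M$ lists the addresses and current contents of the cells written between the start of $\Phi_{i-1}$ and the question.
- $v$ is the leaf of the question, and $u$ is its ancestor of depth $i$.

The vector $b$ is independent of $R$, and $v$ is independent of $(b,R,M)$.

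**Guessing a bit.** From $(R,M,v)$ we can guess $b_u$. Take the memory at the start of $\Phi_i$, which is determined by $R$, and overwrite it with $M$. Simulate the question on this memory, and remove the bits of the other levels from the reported parity.

The simulation agrees with the real execution unless the latter reads a cell of age $i$. If this happens with probability $\pi$, the guess is correct with probability at least $2/3-\pi$.

On the other hand, the bits of $b$ are independent, so
$$I(b_u;M\mid R,v)\;\leq\;\frac{I(b;M\mid R)}{B^i}\;\leq\;\frac{H(M)}{B^i}\;=\;O\!\left(\frac{w\,(\mathbb E|M|+1)}{B^i}\right),$$
where $H$ is entropy and $I$ is mutual information.

There are $q/(dB^{i-1})$ phases of level $i-1$. They are disjoint and contain equally many questions. So the average of $\mathbb E|M|$ over all questions is $O(TdB^{i-1}/q)=O(d^2B^{i-1})$. For at least half of the questions, the mutual information is therefore $O(wd^2/B)=o(1)$. For these questions, Fano's inequality bounds the probability of a correct guess by $1/2+o(1)$. Hence $\pi\geq1/6-o(1)$.

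Summing over the questions and the $d$ ages gives $\Omega(qd)$ expected accesses. Thus $T=\Omega(nd)$. ∎

*Proof of (2).* Using fresh variables, reduce the equations of each operation to boundedly many equations $x=list^{\,e}(y)$ with $e\in\{0,1\}$. An occurrence of a nullary constructor is represented by a fresh variable with that value.

**Classes.** We partition the variables into classes. The members of a class have values $list^{\,d(x)}(\beta)$ with a common *bottom* $\beta$. The bottom is either a nullary constructor or a variable used by no other class. Each class is stored as a tree. Its root stores $\beta$ and its own $d$-value, and every other node stores the difference between its $d$-value and that of its parent.

To solve $x=list^{\,e}(y)$, find both roots and put $\delta=d(x)-d(y)-e$. If the roots coincide, the equation is solvable exactly when $\delta=0$. Otherwise it is equivalent to $\beta_y=list^{\,\delta}(\beta_x)$ when $\delta\geq0$, and to the symmetric equation when $\delta<0$. This is decided in constant time. If it is solvable, we adjust the data at one root and unite the two classes.

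**Unions.** Put $B=1+\lceil\sqrt{\log n}\rceil$, and give each node a rank, initially $0$. The *peers* of a root are the root itself and its children of the same rank.

If the two roots have different ranks, the lower becomes a child of the higher. If their ranks are equal, all the peers of one become children of the other. If the surviving root then has at least $B$ peers, its rank increases by one. Between unions a root has fewer than $B$ peers. So a union, including the adjustment of stored differences, takes time $O(B)$.

By induction, a node of rank $r$, together with the subtrees of its children of lower rank, contains at least $B^r$ nodes. Ranks do not decrease towards the root. Also, a node with the same rank as its parent has no child of that rank. Hence every tree has height $O(\log_B n)$.

Each equation thus takes time $O(B+\log_Bn)=O(\log n/\log\log n)$. We record all writes, and reverse them after a $test$, after a wrong operation, and on $undo$. This changes the cost by a constant factor. ∎
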